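\documentclass[a4paper,pra,notitlepage]{revtex4-2}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{A dichotomy for the informational cost of imperfect instruments\\ in arbitrary causal structures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Data that violate the inequalities of a causal model can still be explained classically if the instruments are allowed to depend on the confounders. How much dependence can quantum correlations require? We answer this question for every causal structure with parentless latent nodes, by a graphical criterion that can be checked in polynomial time. If every confounded set of variables has a member that can reconstruct the inputs of all the others, then two bits of dependence per variable explain every quantum or non-signalling distribution, whatever the alphabets and the dimension. In every other structure, the required dependence grows linearly with the number of shared qubits. The same criterion separates the structures with bounded quantum violations of linear inequalities from those with unbounded ones. It also settles a classical question. For a single confounder, the minimal dependence of arbitrary data can be computed in polynomial time up to a constant number of bits if the criterion holds, and it is NP-hard to approximate within any constant if it fails.
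\end{abstract}

\maketitle

\section{Introduction}

An instrument is useful because it is independent of the hidden causes of the variables under study. This independence cannot be observed, but it constrains the data through inequalities \cite{Pearl,Bonet}. When an inequality fails, one can ask how imperfect the instrument must have been. Miklin, Gachechiladze, Moreno and Chaves \cite{MGMC} posed this question for the instrumental scenario $X\to A\to B$, in which $A$ and $B$ have a confounder $\Lambda$. They measured the dependence between $X$ and $\Lambda$ by an $l_1$-distance and by the mutual information $I(X;\Lambda)$, and obtained exact answers for binary variables.

A quantum common cause can also violate these inequalities \cite{Chaves18,VanHimbeeck}, and the dependence needed to imitate it measures how robust the quantum effect is. In the examples of Ref.~\cite{MGMC} this dependence is small. In Bell's scenario it can be arbitrarily large, since there are games that quantum players almost always win and classical players almost always lose (see Refs.~\cite{Junge,Buhrman} for unbounded violations, and Refs.~\cite{Putz,Vieira} for measurement dependence). Would larger systems close the gap between the two scenarios? And which of the two does a general causal structure resemble?

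Earlier classifications of causal structures ask whether there is any inequality constraint, or any gap between classical and non-classical models \cite{HLP,Pienaar,Khanna,CCA}. The dependence has been quantified in particular structures \cite{Chaves15,HallBranciard,Chaves21}. We know of no earlier classification by the size of the gap.

Here we give one. We order the observed variables by what they can know about the instruments, and call a structure \emph{hierarchical} if every confounded set has a best-informed member. In a hierarchical structure, every quantum distribution is bounded entrywise by a constant times a classical one. This class includes the instrumental scenario and confounded chains of any length. Every other structure contains a Bell experiment, possibly with entanglement swapping and with one outcome communicated, and that experiment can be made arbitrarily expensive to imitate. There is no intermediate behavior. We then show that the same criterion decides whether the minimal dependence of arbitrary data can be estimated efficiently.

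As in Ref.~\cite{MGMC}, we pay only for dependence between the instruments and the hidden causes, so the classical hidden causes may be correlated with one another. We also treat mutually independent hidden causes, when each variable has at most one of them.

Sec.~\ref{sec2} defines the costs and states the dichotomy. Its two halves are proved in Secs.~\ref{sec3} and~\ref{sec4}. Sec.~\ref{sec5} treats arbitrary data, interventions and independent sources, and Sec.~\ref{sec6} lists what remains open.

\textbf{Notations:} All alphabets are finite and logarithms are base $2$. The letter $z$ denotes an assignment of values to all observed nodes, and $z_S$ its restriction to a set $S$. We write $\pa(v)$ for the \emph{observed} parents of $v$ and $\pa(S)=\bigcup_{v\in S}\pa(v)$. A directed path may consist of a single node. A node is not its own ancestor or descendant.

\section{Causal structures, imperfect instruments and informational cost}
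\label{sec2}

A \emph{causal structure} $G$ is a directed acyclic graph with three kinds of nodes. The \emph{instruments}, collectively denoted $X$, are observed and have no parents. The other observed nodes form a set $V$ of $n$ \emph{variables}. The \emph{latent nodes} have no parents, and their children lie in $V$. Two variables are \emph{linked} if they have a common latent parent. A nonempty set $S\subseteq V$ is \emph{connected} if the links between its members form a connected graph on $S$.

The data consist of a joint distribution $\pi(z_X)$ of the instruments and a conditional distribution $p(z_V|z_X)$, which we abbreviate to $p(z)$.

\subsection{Classical and quantum models}

A \emph{classical explanation} of the data consists of a random variable $\Lambda$, jointly distributed with $X$, and response functions $z_v=f_v(z_{\pa(v)},\lambda)$ that reproduce $\pi p$. Private noise is included in $\Lambda$. Let $\cC$ be the polytope of distributions $p$ obtained when $\Lambda$ is independent of $X$. The two costs of Ref.~\cite{MGMC} are
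\begin{equation}
\cI(p)=\min I(X;\Lambda),\qquad
\cM(p)=\min\sum_{z_X,\lambda}\bigl|P(z_X,\lambda)-\pi(z_X)P(\lambda)\bigr|,
\end{equation}
where the minima run over classical explanations. Always $\cM\le2$.

In a \emph{quantum model}, each latent node distributes a state among its children, and $\rho$ is the product of these states. Each variable measures its subsystems with a POVM $M_v(z_v|z_{\pa(v)})$. For $S\subseteq V$ put
\begin{equation}
q_S(z)=\tr\Bigl[\rho\,\bigotimes_{v\in S}M_v(z_v|z_{\pa(v)})\Bigr],
\end{equation}
with the identity on the remaining subsystems. This is the probability of $z_S$ when the variables outside $S$ are set by intervention, and $p=q_V$. These functions have three properties.
\begin{enumerate}
\item[(P1)] $q_\emptyset=1$, and $q_S\ge0$ depends only on the values on $S\cup\pa(S)$.
\item[(P2)] For $v\in S$ we have $q_S\le q_{S\setminus v}$. If $v$ has no child in $S$, then $\sum_{z_v}q_S=q_{S\setminus v}$.
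\item[(P3)] $q_{S\cup T}=q_Sq_T$ if $S$ and $T$ are disjoint and no link joins them.
\end{enumerate}
We call $p$ \emph{non-signalling} if $p=q_V$ for some family with these properties. They also hold in the generalized probabilistic theories of Ref.~\cite{HLP}, and their classical versions appear in Refs.~\cite{TianPearl,KangTian}. In the instrumental scenario they amount to Pearl's inequality (see also Ref.~\cite{Polino}).

Let $D(p\|p')=\sum_z\pi(z_X)p(z)\log[p(z)/p'(z)]$. Part (a) of the next lemma is known for contextuality scenarios \cite{Grudka}, and its right-hand side is the statistical strength of Ref.~\cite{vanDam}.

\begin{lemma}\label{lem:cost}
(a) $\cI(p)=\min_{p'\in\cC}D(p\|p')$.

(b) If $p\le c\,p'$ for some $p'\in\cC$, then $\cI(p)\le\log c$ and $\cM(p)\le2(1-1/c)$.

(c) If an event has probability $1$ under $\pi p$ and at most $\omega$ under $\pi p'$ for all $p'\in\cC$, then $\cI(p)\ge\log(1/\omega)$ and $\cM(p)\ge2(1-\omega)$.
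\end{lemma}

\begin{proof}
In any explanation, replace $P(z_X,\lambda)$ by $\pi(z_X)P(\lambda)$ and keep the response functions. This gives some $p'\in\cC$. By data processing, the two dependence measures are at least $D(p\|p')$ and $\|\pi p-\pi p'\|_1$. This proves (c) and one half of (a).

Conversely, let $p'\in\cC$ arise from a law $\mu(\lambda)$, with $D(p\|p')<\infty$. Put $\ell(z_X,\lambda)=p(z)/p'(z)$, where $z$ is the assignment produced by $(z_X,\lambda)$. The joint law $\pi\mu\ell$ explains $p$, and its mutual information is at most $\sum\pi\mu\ell\log\ell=D(p\|p')$. Its $\Lambda$-marginal is $\mu\bar\ell$ with $\bar\ell=\sum_{z_X}\pi\ell$. If $\ell\le c$, then $\min(\ell,\bar\ell)\ge\ell\bar\ell/c$, so
\[
\sum\pi\mu|\ell-\bar\ell|=2-2\sum\pi\mu\min(\ell,\bar\ell)\le2-\frac2c\sum\mu\bar\ell^{\,2}\le2-\frac2c.\qedhere
\]
\end{proof}

\subsection{The criterion}

For $v\in V$, let $K_v$ be the set of observed nodes $w$ such that every directed path from an instrument to $w$ contains a parent of $v$. Informally, these are the nodes whose values $v$ could compute if it knew $\Lambda$. For $u,v\in V$ write
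\begin{equation}
u\preceq v\quad\Longleftrightarrow\quad\pa(u)\subseteq K_v .
\end{equation}
Considering initial segments of paths shows that $u\preceq v$ is equivalent to $K_u\subseteq K_v$, so $\preceq$ is a preorder. It also shows that
\begin{equation}\label{eq:K}
K_v=\pa(v)\cup\{u\in V:u\preceq v\}.
\end{equation}
We call $G$ \emph{hierarchical} if every connected set $S$ has a \emph{greatest} member, that is, some $v\in S$ with $u\preceq v$ for all $u\in S$.

To test this, delete a greatest member from each connected component of $V$, and repeat on what remains. If the procedure gets stuck, it has found a connected set without a greatest member. If it finishes, then the first member deleted from any connected set is greatest in that set. The test takes polynomial time.

\begin{theorem}\label{thm:main}
Let $G$ be a causal structure with $n$ variables.
\begin{enumerate}
\item[(i)] If $G$ is hierarchical, then for every non-signalling $p$, and in particular every quantum $p$, there is $p'\in\cC$ with $p(z)\le4^np'(z)$ for all $z$. Hence, for every $\pi$,
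\[
\cI(p)\le2n,\qquad\cM(p)\le2(1-4^{-n}).
\]
\item[(ii)] If $G$ is not hierarchical, then for every $N\ge1$ there are independent instruments, a quantum model using $3N$ Bell pairs on each of fewer than $n$ links, and an event with the following property. The event is certain in the quantum model and has probability at most $2^{-N/90}$ under every $p'\in\cC$. Hence
\[
\cI(p)\ge N/90,\qquad\cM(p)\ge2(1-2^{-N/90}).
\]
\end{enumerate}
\end{theorem}

Thus the ratio of the quantum to the classical maximum of a linear functional with nonnegative coefficients is at most $4^n$ in case (i), and is unbounded in case (ii).

Both growth rates are optimal up to constant factors. For (i), take $m$ independent copies of a quantum violation in the instrumental scenario. Since $I(X_1\dots X_m;\Lambda)\ge\sum_jI(X_j;\Lambda)$, the cost is linear in $n=2m$. For (ii), a state $\rho$ on $k$ qubits is at most $2^k$ times the maximally mixed state, which gives a classical distribution. So $\cI\le k$ by Lemma~\ref{lem:cost}(b).

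For example, the chain $X\to A_1\to\dots\to A_n$ with a common confounder is hierarchical, because $A_n\preceq\dots\preceq A_1$. Bell's scenario is not, even with an added arrow from one outcome to the other. Nor is a confounded structure in which a single instrument drives two parallel chains $X\to A_1\to B_1$ and $X\to A_2\to B_2$.

\section{Structures with bounded informational cost}
\label{sec3}

Here we prove Theorem~\ref{thm:main}(i). Fix a hierarchical $G$ and a family $(q_S)$ satisfying (P1)--(P3).

The difficulty is that a variable can be better informed than its own descendants. Sampling the variables in causal order would require those descendants to know too much. Instead, each variable will look ahead at the descendants it can predict, and choose among the futures that shared randomness allows. A single step of this kind is close to the Poisson matching lemma \cite{LiAnantharam} and to the rounding of non-signalling codes in Ref.~\cite{BarmanFawzi}. Our task is to nest such steps in an arbitrary graph, where competing futures share part of their randomness.

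\subsection{Adding arrows at no cost}

The first step is a version of the arrow-adding rule of Ref.~\cite{HLP}.

\begin{lemma}\label{lem:sat}
Arrows between observed nodes can be added to $G$, without changing $\cC$ or any set $K_v$, so that every member of $K_v$ other than $v$ is a parent or a descendant of $v$.
\end{lemma}

\begin{proof}
Suppose $w\in K_v\setminus v$ is neither, and add $w\to v$. The graph stays acyclic.

A path that uses the new arrow contains an old parent $w'$ of $v$ before $w$. Jumping from $w'$ directly to $v$ gives an old path on a subset of its nodes. So no set $K_u$ shrinks. An old path that avoids the old parents of $u$ also avoids the new ones. For $u=v$ this holds because a path through $w$ contains an old parent of $v$. So no set $K_u$ grows.

Now take a classical model of the new graph. A node of $K_v$ that is neither $v$ nor a descendant of $v$ is either an old parent of $v$, or a variable all of whose parents are again such nodes. By induction, its value is a function of $\lambda$ and the old parents of $v$. This applies to $w$, so $v$ does not need the new arrow, and $\cC$ is unchanged. Repeat until no such pair remains.
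\end{proof}

Adding arrows preserves (P1)--(P3), so we work in the enlarged graph from now on. Put $F_v=K_v\setminus\pa(v)$. This set consists of $v$ and some of its descendants, and each $u\in F_v$ satisfies $u\preceq v$. Consequently $u\in F_v$ implies $F_u\subseteq F_v$.

\begin{lemma}\label{lem:laminar}
If $F_v$ and $F_w$ intersect, then $v\in F_w$ or $w\in F_v$.
\end{lemma}

\begin{proof}
Let $u\in F_v\cap F_w$, and follow a directed path from $v$ to $u$ backwards. The parents of a node of $F_w$ lie in $F_w\cup\pa(w)$. So either the whole path lies in $F_w$, or it contains a parent of $w$. Thus $v\in F_w$ or $v$ is an ancestor of $w$. Likewise $w\in F_v$ or $w$ is an ancestor of $v$. The two nodes cannot be ancestors of each other.
\end{proof}

The sets $F_v$ are therefore nested or disjoint. Each $F_v\setminus v$ is a disjoint union of sets $F_w$, and we call these nodes $w$ the \emph{subordinates} of $v$. Let $c_v$ be their number. The subordinate relation is a forest on $V$, so $\sum_vc_v\le n$.

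\subsection{Factorizing the distribution}

List the variables by increasing $|K_v|$, breaking ties in reverse topological order. Write $u\trianglelefteq v$ if $u\preceq v$ and $u$ is not later than $v$ in the list. This is a partial order, and $u\in F_v$ implies $u\trianglelefteq v$. Every connected set has a $\trianglelefteq$-greatest member, namely the last of its $\preceq$-greatest members. A \emph{down-set} is a subset of $V$ that is closed downwards under $\trianglelefteq$. Define
\begin{equation}
L_v=\{u:u\trianglelefteq v\},\qquad k_v=q_{L_v}/q_{L_v\setminus v},
\end{equation}
with $k_v=0$ where the denominator vanishes. By (P2), $0\le k_v\le1$. By (P1) and Eq.~\eqref{eq:K}, $k_v$ depends only on $z_{K_v}$.

\begin{lemma}\label{lem:factor}
(a) $q_S=\prod_{v\in S}k_v$ for every down-set $S$. In particular, $p=\prod_{v\in V}k_v$.

(b) If $S\subseteq T\subseteq V$ and $R=T\setminus(S\cup\pa(S))$, then $\sum_{z_R}q_T\le q_S$.
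\end{lemma}

\begin{proof}
(a) Let $v$ be $\trianglelefteq$-maximal in $S$, and let $H$ be its connected component in $S$. The $\trianglelefteq$-greatest member of $H$ must be $v$, so $H\subseteq L_v\subseteq S$. By (P3),
\[
q_S=q_Hq_{S\setminus H},\quad q_{S\setminus v}=q_{H\setminus v}q_{S\setminus H},\quad
q_{L_v}=q_Hq_{L_v\setminus H},\quad q_{L_v\setminus v}=q_{H\setminus v}q_{L_v\setminus H}.
\]
Hence $q_S=k_vq_{S\setminus v}$ wherever $q_{L_v\setminus v}>0$. Elsewhere both sides vanish, by (P2). Apply induction to the down-set $S\setminus v$.

(b) By (P2), $q_T\le q_{S\cup R}$. No node of $R$ has a child in $S$. So (P2) lets us sum out the nodes of $R$ in reverse topological order, which leaves $q_S$.
\end{proof}

\subsection{The classical model}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
For each $v$ and each assignment $\zeta$ of $K_v$, toss an independent coin $(v,\zeta)$ that shows heads with probability $2^{-c_v}k_v(\zeta)$. Call an assignment $\zeta$ of $K_v$ \emph{live for $v$} if the coins $(u,\zeta_{K_u})$ show heads for all $u\in F_v$. On seeing the values of its parents, $v$ picks uniformly at random an assignment that is live for $v$ and extends those values, and outputs its $v$-entry. If there is none, it outputs anything. The coins and the random choices, made independently for every $v$ and every value of its parents, constitute $\Lambda$. This defines some $p'\in\cC$.

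Fix $z$ with $p(z)>0$. Let $\mathcal E$ be the event that all the coins $(v,z_{K_v})$ show heads. By Lemma~\ref{lem:factor}(a),
\begin{equation}
\Pr(\mathcal E)=2^{-\sum_vc_v}p(z)\ge2^{-n}p(z).
\end{equation}
A \emph{rival at $v$} is an assignment $z'\ne z$ that agrees with $z$ outside $F_v$. Let $r_v$ be the number of rivals at $v$ whose restriction to $K_v$ is live for $v$. If $\mathcal E$ holds and every $v$ picks $z_{K_v}$, the model outputs $z$. The function $\prod_v(1+r_v)^{-1}$ is convex in $(r_v)$, so Jensen's inequality gives
\begin{equation}\label{eq:jensen}
p'(z)\ge\Pr(\mathcal E)\,\E\Bigl[\prod_v\frac1{1+r_v}\Bigm|\mathcal E\Bigr]
\ge2^{-n}p(z)\prod_v\frac1{1+\E[r_v|\mathcal E]}.
\end{equation}
It remains to show that $\E[r_v|\mathcal E]\le1$.

The \emph{type} of a rival $z'$ at $v$ is the set $U=\{u\in F_v:z'_{K_u}\ne z_{K_u}\}$. It contains $v$. If $u\in U$ is a subordinate of $w\in F_v$, then $w\in U$, because $K_u\subseteq K_w$. So $U$ is a subtree of the forest with root $v$. The coins that $z'$ needs at the nodes of $F_v\setminus U$ are already heads under $\mathcal E$, and those at the nodes of $U$ are independent of $\mathcal E$. Therefore
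\begin{equation}\label{eq:live}
\Pr(z'\text{ is live for }v\,|\,\mathcal E)=\prod_{u\in U}2^{-c_u}k_u(z').
\end{equation}

Put $S=L_v\setminus U$. We claim that
\begin{equation}\label{eq:S}
S=\{u\in L_v:z'_{K_u}=z_{K_u}\}.
\end{equation}
It suffices to show that $K_w\cap F_v=\emptyset$ for $w\in L_v\setminus F_v$. By Eq.~\eqref{eq:K}, such a $w$ is a parent of $v$. A node of $K_w\cap F_v$ would be a descendant of $w$, and hence would lie in $F_w$. Lemma~\ref{lem:laminar} would then give $v\in F_w$, so $v\trianglelefteq w$. This contradicts $w\trianglelefteq v$ and $w\neq v$, and proves the claim.

By Eq.~\eqref{eq:S}, $S$ is a down-set, and $z'$ agrees with $z$ on $S\cup\pa(S)$. In particular $q_S(z')=q_S(z)\ge p(z)>0$. Also, $z'$ agrees with $z$ outside $L_v$. The two parts of Lemma~\ref{lem:factor} now give
\begin{equation}
\sum_{z'\text{ of type }U}\ \prod_{u\in U}k_u(z')=\sum_{z'\text{ of type }U}\frac{q_{L_v}(z')}{q_S(z)}\le1 .
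\end{equation}
Together with Eq.~\eqref{eq:live}, this yields $\E[r_v|\mathcal E]\le g_v$, where $g_v=\sum_U\prod_{u\in U}2^{-c_u}$ and the sum runs over the subtrees with root $v$. Splitting a subtree at its root gives
\[
g_v=2^{-c_v}\prod_{w\text{ subordinate of }v}(1+g_w).
\]
By induction from the leaves, $g_v=1$ for every $v$. Equation~\eqref{eq:jensen} now gives $p'(z)\ge4^{-n}p(z)$. The bounds on the costs follow from Lemma~\ref{lem:cost}(b).
\end{proof}

\section{Quantum violations with unbounded cost}
\label{sec4}

We return to the original graph, without added arrows, and prove Theorem~\ref{thm:main}(ii).

\subsection{Locating a Bell experiment}

\begin{lemma}\label{lem:pair}
If $G$ is not hierarchical, there are $\preceq$-incomparable variables $A,B$ joined by a path of links whose interior nodes $w$ all satisfy $w\preceq A$ and $w\preceq B$.
\end{lemma}

\begin{proof}
Let $S$ be a minimal connected set without a greatest member, and let $A,B$ be two leaves of a spanning tree of $S$. The connected sets $S\setminus A$ and $S\setminus B$ have greatest members $g$ and $g'$. We have $A\not\preceq g$, since otherwise $g$ would be greatest in $S$. If $g'\ne A$, then $A\preceq g'\preceq g$, a contradiction. So $g'=A$, and likewise $g=B$. Any path of links from $A$ to $B$ inside $S$ will do.
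\end{proof}

Let $A,B$ be incomparable, named so that $B$ is not an ancestor of $A$. Let $W$ be a possibly empty set of variables that are $\preceq A$ and $\preceq B$. We now show how to deliver separate inputs $x$ and $y$ to $A$ and $B$.

Since $A\not\preceq B$, there is a directed path $\Gamma_x$ from an instrument to a parent of $A$ that contains no parent of $B$. It contains no parent of any $u\preceq B$ either, as an initial segment would otherwise contradict $\pa(u)\subseteq K_B$. So $\Gamma_x$ avoids $W\cup\{B\}$ and its parents, and it avoids $A$ by acyclicity. Likewise, there is a path $\Gamma_y$ from an instrument to a parent of $B$ that avoids $W\cup\{A\}$, its parents, and $B$.

Let each node on $\Gamma_x$ carry $x$ and each node on $\Gamma_y$ carry $y$. A node on both paths carries the pair. All other observed nodes outside $W\cup\{A,B\}$ are constant. This fixes the law of the instruments once the law of $(x,y)$ is given, and the variables on the paths can obtain their values by copying. Let $\mathcal R$ be the event that all observed nodes outside $W\cup\{A,B\}$ have these prescribed values.

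\begin{lemma}\label{lem:oneway}
For every deterministic classical model there are functions $\alpha,\beta$ such that $z_A=\alpha(x)$ and $(z_W,z_B)=\beta(z_A,y)$ whenever $\mathcal R$ holds.
\end{lemma}

\begin{proof}
Clamp the nodes outside $W\cup\{A,B\}$ to their prescribed values. The clamped parents of a node in $W$ are constant, those of $A$ depend only on $x$, and those of $B$ depend only on $y$. Since $B$ is not an ancestor of $A$, the nodes of $W$ that are ancestors of $A$ have constant values. So $z_A$ is a function of $x$. Evaluating $W\cup\{B\}$ in topological order shows that its values are functions of $(z_A,y)$.
\end{proof}

A classical model is thus no stronger than a one-way protocol whose message is the outcome of $A$.

\subsection{A game that withstands communication of the outcome}

We use the hidden matching problem \cite{BJK} and its entangled strategy \cite{Buhrman}. That entanglement can beat one-way communication is known from this line of work. We give a direct proof of the exponential bound that we need.

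In one copy of the game, $x:\mathbb F_2^3\to\mathbb F_2$ is a uniformly random function, and $y$ is an independent, uniformly random nonzero element of $\mathbb F_2^3$. An answer consists of an edge $\{i,i+y\}$ and a bit. It is correct if the bit equals $x(i)+x(i+y)$.

\begin{lemma}\label{lem:hm}
Consider $N$ independent copies of the game. If the answers are a function of the inputs $y$ and of a message $a=\alpha(x)$ with at most $8^N$ values, then they are all correct with probability at most $2^{-N/90}$.
\end{lemma}

\begin{proof}
Let $w_a(x)$ be the probability, over $y$, that the answers given on message $a$ are all correct for $x$. For any integer $t\ge1$, the success probability is at most
\begin{equation}
\E_x\max_aw_a(x)\le\Bigl(\sum_a\E_xw_a(x)^t\Bigr)^{1/t}.
\end{equation}
Here $\E_xw_a(x)^t$ is the probability that the answers to $t$ independent inputs $y^1,\dots,y^t$ are all correct for one random $x$.

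Fix $a$ and $y^1,\dots,y^t$. The answers then impose affine conditions on the independent functions $x_1,\dots,x_N$. If $y^1_j,\dots,y^t_j$ take all seven values, the conditions on $x_j$ involve seven distinct edges. A graph whose spanning forest has at most three edges has at most six edges. So four of these edges form a forest, and the conditions on $x_j$ hold with probability at most $1/16$. Averaging over the inputs gives
\[
\E_xw_a(x)^t\le\bigl(\tfrac1{16}+7(\tfrac67)^t\bigr)^N .
\]
For $t=36$ we have $7(6/7)^t<1/32$. The success probability is therefore at most $(8\cdot\frac3{32})^{N/36}=(3/4)^{N/36}\le2^{-N/90}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Take the path of Lemma~\ref{lem:pair}, let $W$ be its interior, and deliver the inputs of $N$ copies of the game as above. We describe the quantum model for one copy.

Each link of the path carries three Bell pairs. Each node of $W$ performs Bell measurements between its two links and outputs the results. By entanglement swapping \cite{Zukowski}, $A$ and $B$ then share $8^{-1/2}\sum_i\ket i\otimes\sigma\ket i$, where the Pauli operator $\sigma$ is determined by $z_W$. The variable $A$ measures in the basis
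\[
\ket{e_a}=8^{-1/2}\sum_i(-1)^{x(i)+a\cdot i}\ket i,\qquad a\in\mathbb F_2^3,
\]
and outputs $a$. This leaves $B$ with $\sigma\ket{e_a}$. The variable $B$ measures in the basis of the vectors $(\ket i+(-1)^s\ket{i+y})/\sqrt2$ and outputs its result. None of these measurements needs to know the outcome of another.

Pauli operators permute the basis of $B$ up to phases. So $(z_W,z_B,y)$ determines a basis vector, labelled by $\{i,i+y\}$ and $s$, that is not orthogonal to $\ket{e_a}$. This forces $s+a\cdot y=x(i)+x(i+y)$. Hence a fixed function of $(z_A,z_W,z_B,y)$ is always a correct answer.

Consider the event that $\mathcal R$ holds and this function gives a correct answer in all $N$ copies. It is certain in the quantum model. By Lemmas~\ref{lem:oneway} and~\ref{lem:hm}, it has probability at most $2^{-N/90}$ in every deterministic classical model, and hence under every $p'\in\cC$. Lemma~\ref{lem:cost}(c) completes the proof.
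\end{proof}

\section{Arbitrary data, interventions and independent sources}
\label{sec5}

\subsection{Computing the minimal dependence}

The linear programs of Ref.~\cite{MGMC} have a variable for every tuple of response functions. Their size is exponential in the alphabets, as are the known exact descriptions of the instrumental scenario \cite{Song,Boushehrian}, and exact membership in correlation polytopes is NP-complete \cite{Pitowsky}. Our criterion determines when an approximation avoids this growth.

The cost $\cI$ depends only on the arrows between observed nodes. So let one latent node be a parent of all the variables. Then $G$ is hierarchical exactly when any two variables are comparable. The input is an arbitrary rational table $(\pi,p)$, in which the instruments may be correlated with each other.

\begin{theorem}\label{thm:alg}
Fix such a structure $G$. If it is hierarchical, then $\cI(p)$ can be computed within $2n+3$ bits in time polynomial in the size of the table. Otherwise, for every constant $\kappa$, it is NP-hard to distinguish $\cI(p)=0$ from $\cI(p)\ge\kappa$.
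\end{theorem}

The hardness proof uses two published results. First, there is $\delta>0$ for which it is NP-hard to distinguish $3$-colorable graphs from graphs in which every $3$-coloring leaves a fraction at least $\delta$ of the edges monochromatic \cite{Petrank}. Second, if a two-player game has classical value at most $1-\gamma$, then its $r$-fold parallel repetition has value at most $\theta^r$, where $\theta<1$ depends only on $\gamma>0$ and the numbers of answers \cite{Raz}. We also borrow the smoothing idea of Ref.~\cite{Khot} and the use of color symmetry from Ref.~\cite{FHKS}.

\begin{proof}
Suppose $G$ is hierarchical. Condition (P3) is now vacuous, so the families $(q_S)$ form a polytope with a description of polynomial size. Let $J$ be the minimum of $D(p\|q_V)$ over it. Every classical model gives such a family. So Lemma~\ref{lem:cost}(a) and Theorem~\ref{thm:main}(i) imply
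\begin{equation}
J\le\cI(p)\le J+2n .
\end{equation}
Let $\tau$ be the number of table entries. Averaging a family with the one in which all variables are independent and uniform raises $D$ by at most one bit, and ensures $q_V\ge1/(2\tau)$. On that range, $-\log q_V$ is within one bit of its linear interpolation at the powers of two, which is a maximum of $O(\log\tau)$ affine functions. So a linear program of polynomial size determines $J$ within two bits. One more bit covers the numerical evaluation of the entropy term.

Now let $A,B$ be incomparable, and deliver inputs as in Sec.~\ref{sec4} with $W=\emptyset$. Given a graph, consider the following game. The first player receives a random edge and colors its ends differently. The second receives a random end of that edge and must give it the same color. For a no-instance the value is at most $1-\delta/2$, so the $r$-fold repetition has value at most $\theta^r$.

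Fix an even integer $k$, put $\eta=2/k$, choose $r$ with $k\theta^r\le\eta^2$, and put $m=k^2r$. Let $e$ be a tuple of $m$ independent random edges. Obtain $y$ from $e$ by replacing the edges in $r$ random positions with random endpoints. A \emph{label} $l\in\Sigma=\{1,\dots,6\}^m$ colors the two ends of each edge of $e$ differently, and induces a coloring $\phi_{e,y}(l)$ of the entries of $y$. Let $x=(e,h)$, where $h$ is an independent uniform permutation of $\Sigma$. The data are defined by $\mathcal R$ and by
\[
z_A=h(l),\qquad z_B=\phi_{e,y}(l),\qquad l\text{ uniform in }\Sigma .
\]
Since $m$ is a constant, this table can be computed in polynomial time.

If the graph is $3$-colorable, let $\Lambda$ consist of $m$ independent random permutations of the colors of a fixed proper coloring, one for each position. This reproduces the data with a perfect instrument, so $\cI=0$.

For a no-instance, consider the event that $\mathcal R$ holds and $z_B=\phi_{e,y}(h^{-1}(z_A))$. It is certain under the data. Take a deterministic classical model, with $\beta$ as in Lemma~\ref{lem:oneway}, and put
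\[
s(e,a,l)=\Pr\nolimits_{y|e}\bigl[\beta(a,y)=\phi_{e,y}(l)\bigr].
\]
Call $l$ \emph{good} for $(e,a)$ if $s(e,a,l)\ge\eta$. We need two facts.

First, fewer than $k$ labels are good for any $(e,a)$. Two distinct labels have the same image under $\phi_{e,y}$ with probability at most $r/m$. So $k$ good labels would give, by inclusion and exclusion, $1\ge k\eta-\binom k2r/m>1$.

Second, $\E_e\max_ls(e,a,l)\le\theta^r$ for each fixed $a$. Indeed, after conditioning on the replaced positions and on the other edges, $\beta(a,\cdot)$ and the maximizing label form a strategy for the repeated game. So a good label exists with probability at most $\theta^r/\eta$ over $e$.

For each $a$, the label $h^{-1}(a)$ is uniform and independent of $e$. By a union bound, the probability that $h^{-1}(a)$ is good for $(e,a)$ for some $a$ is at most $k\theta^r/\eta\le\eta$. The event therefore has classical probability at most $2\eta$. By Lemma~\ref{lem:cost}(c), $\cI\ge\log(k/4)$, and $k$ is arbitrary.
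\end{proof}

\subsection{Interventions}

Causal bounds, such as those on the average causal effect in Ref.~\cite{MGMC}, involve do-probabilities as well as observed ones. We may therefore ask for one classical model that dominates all the $q_S$ at once. For $S\subseteq V$, let $G_S$ be obtained by deleting the arrows into the variables outside $S$ and declaring them instruments.

\begin{corollary}\label{cor:do}
Suppose every connected set $T$ has a member $v$ with $\pa(T)\setminus T\subseteq\pa(v)$. Then for every quantum model there is one classical model whose do-probabilities satisfy $q_S\le8^nq'_S$ for all $S\subseteq V$. If the condition fails, no constant has this property.
\end{corollary}

\begin{proof}
Let $T\subseteq S$ be connected. In $G_S$, every path from an instrument into $T$ passes through $\pa(T)\setminus T$, so the given $v$ is greatest in $T$. Hence each $G_S$ is hierarchical. Apply Theorem~\ref{thm:main}(i) to each of them, and mix the $2^n$ classical models with equal weights.

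Conversely, the nodes of $\pa(T)\setminus T$ are instruments in $G_T$, so they must all be parents of a greatest member of $T$. If the condition fails for $T$, Theorem~\ref{thm:main}(ii) applies to $G_T$.
\end{proof}

\subsection{Independent sources}

Let $\cC_{\rm ind}\subseteq\cC$ be the usual classical model of $G$, in which the latent nodes and the private noises are mutually independent and each is seen only by its children. Theorem~\ref{thm:main}(ii) holds for it as well. When the latent nodes have disjoint sets of children, we obtain a full dichotomy.

\begin{corollary}\label{cor:ind}
Suppose each variable has at most one latent parent. If $G_T$ is hierarchical for every connected component $T$ of $V$, then every quantum $p$ satisfies $p\le4^np'$ for some $p'\in\cC_{\rm ind}$. Otherwise, for every $N$ there are $\pi$ and a quantum $p$ with $D(p\|p')\ge N/90$ for all $p'\in\cC_{\rm ind}$.
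\end{corollary}

\begin{proof}
By (P3), $p=\prod_Tq_T$. In the first case, apply Theorem~\ref{thm:main}(i) to each $G_T$ and run the resulting models with independent randomness.

In the second case, take the instrument law $\pi_0$ and the quantum kernel $q_T$ that Theorem~\ref{thm:main}(ii) provides for a non-hierarchical $G_T$. Since $\pi_0$ is a product law, $P=\pi_0q_T$ is a quantum joint distribution on $G$. Any classical joint distribution has the form $P'=r\,q'_T$, where $q'_T$ is classical for $G_T$ and $r$ collects the factors of the instruments and of the other components. The product $r\,q_T$ is the joint distribution of a quantum model on $G$, so it sums to one. By the Cauchy--Schwarz inequality, with sums over the event of Theorem~\ref{thm:main}(ii),
\[
\Bigl(\sum\sqrt{PP'}\Bigr)^2\le\Bigl(\sum\pi_0q'_T\Bigr)\Bigl(\sum r\,q_T\Bigr)\le2^{-N/90}.
\]
As $P$ is supported on this event, Jensen's inequality gives $D(p\|p')\ge-2\log\sum\sqrt{PP'}\ge N/90$.
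\end{proof}

\section{Discussion}
\label{sec6}

The dependence needed to imitate quantum correlations is either bounded by two bits per variable or proportional, in the worst case, to the number of shared qubits. The graph alone decides which. In the instrumental scenario and all its hierarchical extensions, no choice of dimension or alphabet makes a single run conclusive: an event that is certain in a quantum model has probability at least $4^{-n}$ in some classical one. Outside this class, a single run can reject all classical models at any desired significance level, and the two parties responsible can be read off the graph.

For classical causal inference with one confounder, the hierarchical structures are those in which the elementary constraints (P1) and (P2) detect all but a bounded number of bits of an instrument's necessary imperfection. In every other structure, no efficient method does so unless $\mathrm P=\mathrm{NP}$.

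We have not optimized the constants $4^n$ and $1/90$, and the exact worst-case cost of a given hierarchical structure is left open. So is the question of when that cost is zero. Finally, Corollary~\ref{cor:ind} does not cover independent latent nodes with overlapping sets of children. In such networks the sources themselves can act as unobserved instruments \cite{Fritz,Chaves21}, and a complete classification would have to determine when the data can certify that role.

\end{document}
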